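# Exact Exponents for the Gap to Capacity of Shaped Bit-Metric Decoding at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate $\mathbb H(\boldsymbol B)-\sum_i\mathbb H(B_i|Y)$ of probabilistic signal shaping with bit-metric decoding is optimized over constellations, labelings and label distributions for the AWGN channel. Suppose that $m$ bit levels and $r$ nats of code redundancy are available per real dimension, that $m,r\to\infty$, and that $m^3\le\mathsf{SNR}\le4^{(1-\delta)m}$ for a fixed $\delta>0$. The least gap between this rate and the Shannon capacity is shown to be
$$\exp\bigl(-(1+o(1))\min\{\pi\sqrt{2m},\,12r\}\bigr).$$
One-to-one labelings of equidistant $2^m$-ASK attain this exponent, and no constellation of any fixed dimension improves it. In contrast, ASK with the binary reflected Gray code leaves a constant gap at all sufficiently high SNRs, whatever its size and input distribution.

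## I. Introduction

In *bit-interleaved coded modulation* (BICM) [1], [2], each signal point carries a binary label $\boldsymbol B$, and the receiver passes one soft value per bit level to a binary decoder. Achievable rates for such *bit-metric decoding* were found in [2], [3] for uniform labels and in [4] for independent non-uniform bit levels. Böcherer [5], [6] allowed dependent bit levels and showed that
$$\mathsf R=\mathbb H(\boldsymbol B)-\sum_i\mathbb H(B_i|Y)\tag{1}$$
is achievable for every label distribution. His scheme, *signal shaping with bit-metric decoding* (SS-BMD), led to probabilistic amplitude shaping [7], [8].

The evidence in [5] that SS-BMD loses little on the *additive white Gaussian noise* (AWGN) channel is numerical. Gray labeled 8-ary *amplitude shift keying* (ASK) comes within 0.0094 dB of the coded modulation capacity. The system in [5] also uses at most one parity bit per real dimension. This is motivated by Ungerboeck's rule [9], [10], which concerns symbol-metric decoding. We ask how close (1) can come to the Shannon capacity with a given label length and a given redundancy.

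Labelings have been analyzed at low SNR [11] and, for a fixed constellation, at high SNR [12]. For symbol-metric decoding, the gap to capacity decays exponentially in the number of signal points [13], and discrete Gaussian inputs perform very well [14], [15]. We know of no published result that determines the decay for (1).

In Sec. II, we state the answer for $m$ bit levels and $r$ nats of redundancy per real dimension. If $m,r\to\infty$ and $m^3\le\mathsf{SNR}\le4^{(1-\delta)m}$, then in every fixed dimension the least gap has the exponent
$$\min\{\pi\sqrt{2m},\,12r\}.$$
The SNR range includes every spectral efficiency that is a fixed fraction of $m$ between 0 and 1. For symbol-metric decoding, the gap in this range is doubly exponentially small in $\min\{m,r\}$. Sec. III gives the construction, and the appendix gives the converse.

*All lower bounds on the gap refer to the rate (1).* We make no claim about the mismatch capacity of a bit metric with unrestricted codebooks.

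## II. Gap to Capacity of SS-BMD

### A. Setup

Logarithms are natural, $S$ is the SNR, and $\mathsf C(S)=\frac12\log(1+S)$. The channel is $Y=X+Z$ in $\mathbb R^n$, where $Z$ has the standard Gaussian density $\varphi$.

A *scheme* consists of a random label $\boldsymbol B\in\{0,1\}^M$ and a map $x\colon\{0,1\}^M\to\mathbb R^n$ such that $X=x(\boldsymbol B)$ satisfies $\mathbb E\|X\|^2\le nS$. The label distribution is arbitrary, and $x$ need not be injective. The *gap* and the *redundancy* of the scheme are
$$\Delta=\mathsf C(S)-\frac{\mathsf R}{n},\qquad r=\frac1n\sum_{i=1}^M\mathbb H(B_i|Y).$$
The layered shaping system of [8, Example 4.1] approaches (1) with a binary code that has $r/\log2$ parity bits per real dimension. The code rate condition in [5] thus corresponds to $r\le\log2$.

A *$2^m$-ASK scheme* has $n=1$ and $M=m$, and its map $x$ is a bijection onto $d\cdot\{\pm1,\pm3,\dots,\pm(2^m-1)\}$ for some $d>0$. Points may have probability zero. This is the setting of [5].

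Let $\Delta_n^*(m,r,S)$ be the infimum of the gap over schemes with $M\le nm$ and redundancy at most $r$. Let $\Delta^*_{\rm ASK}(m,r,S)$ be the corresponding infimum over $2^m$-ASK schemes. Using $n$ independent copies shows that $\Delta_n^*\le\Delta^*_{\rm ASK}$.

A bit with log-probability ratio $\ell$ has variance and entropy
$$v(\ell)=\frac{e^\ell}{(1+e^\ell)^2},\qquad h(\ell)=\log(1+e^{-|\ell|})+\frac{|\ell|}{1+e^{|\ell|}}.$$
We will use
$$\int_{\mathbb R} v=1,\qquad\int_{\mathbb R} h=\frac{\pi^2}{3},\qquad\max\{1,|\ell|\}\,v(\ell)\le h(\ell).\tag{2}$$
Since $|v'|\le v$ and $h'(\ell)=-\ell v(\ell)$, both $\log v$ and $\log h$ are 1-Lipschitz.

### B. Results

**Theorem 1.** *Fix $n\ge1$ and $\delta\in(0,1)$. Let $m,r\to\infty$, where $m$ is an integer and $r=\infty$ is allowed, and let $m^3\le S\le4^{(1-\delta)m}$. Then both $\Delta_n^*(m,r,S)$ and $\Delta^*_{\rm ASK}(m,r,S)$ equal*
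$$\exp\bigl(-(1+o(1))\min\{\pi\sqrt{2m},\,12r\}\bigr).$$

The two directions hold under weaker conditions.

**Theorem 2 (Achievability).** *Fix $\delta,\eta\in(0,1)$. For all large $L$, all integers $m\ge(1+\eta)L^2/(2\pi^2)$ and all $2\le S\le4^{(1-\delta)m}$, there is a $2^m$-ASK scheme with*
$$\Delta=O(e^{-L}),\qquad r\le\frac L{12}+O(\log L).$$
*The implied constants depend only on $\delta$ and $\eta$.*

*Proof:* See Sec. III. ∎

**Theorem 3 (Converse).** *Fix $n$. Every sequence of schemes with $\Delta\le e^{-L}$, $S\ge L^4$ and $L\to\infty$ satisfies*
$$\frac Mn\ge(1-o(1))\frac{L^2}{2\pi^2},\qquad r\ge(1-o(1))\frac L{12}.$$

*Proof:* See Appendix A. ∎

*Proof of Theorem 1:* Put $L_0=\min\{\pi\sqrt{2m},12r\}$ and fix $\eta\in(0,1)$. For large $L_0$, Theorem 2 with $L=(1-\eta)L_0$ gives an admissible scheme with gap $O(e^{-(1-\eta)L_0})$. For $L=(1+\eta)L_0$ we have $L^4=O(m^2)$, so eventually $S\ge L^4$. Theorem 3 then excludes admissible schemes with gap at most $e^{-(1+\eta)L_0}$. Now let $\eta\to0$. ∎

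The method of the converse also gives the following.

**Theorem 4.**

*(a) There are constants $c>0$ and $S_0$ such that for $S\ge S_0$, every $2^m$-ASK scheme labeled by the binary reflected Gray code has $\Delta\ge c$, for every $m$, $d$ and label distribution.*

*(b) For fixed $n$ and fixed $S\ge2$, the least redundancy needed for a gap of at most $\epsilon$ is $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.*

*Proof:* See Appendix B. ∎

### C. Discussion

When redundancy is the binding constraint in Theorem 1, $b$ parity bits per dimension leave a gap of $2^{-(12+o(1))b}$. This is an asymptotic counterpart of Ungerboeck's rule for bit-metric decoding.

The constants can be explained informally for $n=1$. A gap of $e^{-L}$ forces each soft value to be almost affine in $y$ while it lies between $-L$ and $L$. Its slope $a$ can be at most $2\pi/\sqrt L$. One passage through this range has three effects:

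- It contributes $a$ to the integral over $y$ of the posterior variance of $X$.
- It occupies its bit level on an interval of length $2L/a$.
- It contributes $\pi^2/(3a)$ to the integral of the posterior entropy.

The posterior variance must be close to 1, so about $1/a$ passages are needed per unit length. This gives $m\gtrsim2L/a^2\ge L^2/(2\pi^2)$ and $r\gtrsim\pi^2/(3a^2)\ge L/12$.

## III. SS-BMD Design for $2^m$-ASK

This section proves Theorem 2. For a design SNR $s\in[3/2,S]$, we construct a scheme with power $s(1+O(e^{-L}))$, rate at least $\mathsf C(s)-O(e^{-L})$, and the claimed redundancy. All bounds are uniform in $s$. Choosing $s=S(1-c_0e^{-L})$ with a large constant $c_0$ then meets the power constraint and costs $O(e^{-L})$ in rate.

Let $\gamma$ be the $\mathcal N(0,1+s)$ density, and put
$$\beta=\frac s{1+s},\qquad\alpha=\frac{4\pi^2}L,\qquad a=\sqrt{\alpha\beta}.$$

### A. Infinitely Many Bit Levels

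The *step word* $u^{(k)}\in\{0,1\}^{\mathbb Z}$ has ones exactly at the positions $j\le k$. A *word* is a binary sequence that differs from $u^{(0)}$ in finitely many positions. Its *charge* and *weight* are
$$k(u)=\sum_j\bigl(u_j-u^{(0)}_j\bigr),\qquad w(u)=\sum_j\bigl(j-\tfrac12\bigr)\bigl(u_j-u_j^{(0)}\bigr).$$
Its *shape* $\bar u$ is the word of charge zero given by $\bar u_j=u_{j+k(u)}$. Words correspond one-to-one to pairs of a charge and a shape.

For $k=k(u)$ we have $w(u^{(k)})=k^2/2$ and $\sum_j(u_j-u^{(k)}_j)=0$. Therefore
$$w(u)=k^2/2+w(\bar u).$$

For real $z$, let $F_z$ be the distribution under which the $u_j$ are independent with
$$\log\frac{\Pr[u_j=1]}{\Pr[u_j=0]}=\alpha\bigl(z-j+\tfrac12\bigr).$$
By the Borel–Cantelli lemma, $F_z$ is concentrated on words. Moreover, $F_z(u)\propto e^{\alpha zk(u)-\alpha w(u)}$, so
$$F_z(u)=\nu(\bar u)\,\frac{\sqrt{\alpha/2\pi}\;e^{-\alpha(k(u)-z)^2/2}}{\theta(z)}.\tag{3}$$
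Here $\nu(\bar u)\propto e^{-\alpha w(\bar u)}$ is a distribution on shapes that does not depend on $z$. By Poisson summation, the normalizing factor is
$$\theta(z)=1+2\sum_{l\ge1}e^{-l^2L/2}\cos(2\pi lz).$$
The factorization (3) is classical. It underlies the Jacobi triple product, and $F_z$ is the blocking measure of the asymmetric exclusion process [16].

Give the word $u$ the signal point $ak(u)$ and the probability
$$P^*(u)=\nu(\bar u)\,\frac{a\,e^{-a^2k(u)^2/(2s)}}{\theta_0\sqrt{2\pi s}},$$
where $\theta_0$ normalizes. Write $K$ for the random charge. Since $2\pi^2s/a^2=(1+s)L/2\ge5L/4$, Poisson summation gives
$$\theta_0=1+O(e^{-L}),\qquad\mathbb E^*[a^2K^2]=s\bigl(1+O(e^{-L})\bigr).\tag{4}$$
With $z=\beta y/a$, completing the square yields
$$P^*(u)\,\varphi(y-ak(u))=p^*(y)F_z(u),\qquad p^*(y)=\gamma(y)\frac{\theta(z)}{\theta_0}.\tag{5}$$
Thus the bits are exactly independent given the output. The output density satisfies
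$$\sup_y\Bigl|\log\frac{p^*(y)}{\gamma(y)}\Bigr|=O(e^{-L/2}),\qquad\mathbb D(p^*\|\gamma)\le\int\frac{(p^*-\gamma)^2}{\gamma}=O(e^{-L}).\tag{6}$$

### B. Folding onto $m$ Bit Levels

We assign a level $\lambda(j)\in\{1,\dots,m\}$ to each position $j$ and define the label
$$\boldsymbol b(u)=\bigoplus_{j\colon u_j\ne u_j^{(0)}}e_{\lambda(j)}\in\{0,1\}^m,$$
where $e_i$ is the $i$th unit vector. Different levels depend on disjoint sets of positions. Hence *the image of $F_z$ under $\boldsymbol b$ is a product distribution*.

We want $\boldsymbol b$ to be injective on a set of high probability. The labels of the step words should therefore flip each level rarely and stay far apart. These are the defining properties of Gray codes with long bit runs [17] and of circuit codes [18]. A random construction suffices here.

Fix an integer $q$ with
$$\frac{q-1}{q+1}>1-\delta,\qquad\frac{(1+\eta)q}{q+1}>1+\frac\eta2.$$
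Form $g=\lfloor m/(q+1)\rfloor$ disjoint groups of $q+1$ levels. Cut $\mathbb Z$ into segments of $q$ consecutive positions, and assign the segments to the groups cyclically. For each segment, independently omit one uniformly chosen level of its group. Assign the other $q$ levels to its positions in increasing order.

Distinct positions with the same level are more than $W=q(g-1)$ apart. Put
$$A=(1+\eta/2)L/\alpha,\qquad D=4L,\qquad k_0=2\sqrt{sL}/a.$$
The assumptions on $m$ and $S$ give, for large $L$,
$$W\ge2A+2D,\qquad k_0\le2^{(1-\delta)m+o(m)}.$$
Let $V$ be the size of a Hamming ball of radius $2D$ in $\{0,1\}^m$. Since $D=O(\sqrt m)$, we have $V=2^{o(m)}$.

Call a charge $k$ with $|k|\le k_0$ *isolated* if
$$d_H\bigl(\boldsymbol b(u^{(k)}),\boldsymbol b(u^{(k')})\bigr)>2D\quad\text{whenever }|k'|\le k_0\text{ and }|k-k'|>2D.$$
For $|k-k'|\le W$, this Hamming distance equals $|k-k'|$, so the condition holds.

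For $|k-k'|>W$, the positions where the two step words differ include at least $g-2$ consecutive complete segments. Condition on the choices in the incomplete segments. Each complete segment adds to the label difference the all-one vector of its group and an independent, uniformly chosen unit vector of that group. So no value of the difference has probability above $2^{-(g-2)}$.

The simple random walk on $\{0,1\}^{q+1}$ approaches the uniform distribution on a parity class. Hence there is a $t_0=t_0(q)$ such that after $t_0$ or more steps, no point has probability above $2^{-(q-1)}$. If $|k-k'|>(t_0+1)m$, then every group has at least $t_0$ complete segments, and the bound improves to $2^{-(q-1)g}$.

By the union bound, a given $k$ fails to be isolated with probability at most
$$V\Bigl[2(t_0+1)m\,2^{-(g-2)}+(2k_0+1)\,2^{-(q-1)g}\Bigr]=2^{-\Omega(m)}\le e^{-2L}.$$
By averaging, we can fix $\lambda$ such that $P^*(|K|\le k_0,\ K\text{ not isolated})\le e^{-2L}$.

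### C. Selecting the Words

Let $\mathcal G$ be the set of words whose charge is isolated and whose shape differs from $u^{(0)}$ in at most $D$ positions, all with $|j-\frac12|\le A$.

*The label map is injective on $\mathcal G$.* Suppose $u,u'\in\mathcal G$ have the same label, and let $k,k'$ be their charges. The labels of $u^{(k)}$ and $u^{(k')}$ are within distance $2D$, so $|k-k'|\le2D$. All positions where $u$ and $u'$ differ therefore lie in an interval of length $2A+2D\le W$. These positions have distinct levels, so equal labels force $u=u'$.

*The set $\mathcal G$ has high probability.* Under $F_0$, position $j$ differs from $u^{(0)}_j$ with probability at most $e^{-\alpha|j-1/2|}$. These bounds sum to at most $2/\alpha\le L$, and those with $|j-\frac12|>A$ sum to $O(Le^{-\alpha A})$. By the Chernoff bound, more than $D$ positions differ with probability at most $e^{(e-1)L-4L}\le e^{-2L}$.

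By (3), $\nu$ is $F_0$ conditioned on charge zero, an event of probability at least $L^{-1/2}$. Gaussian tail bounds give
$$P^*(|K|>k_0)=O(e^{-2L}),\qquad\mathbb E^*[a^2K^2;\,|K|>k_0]=O(sLe^{-2L}).$$
Altogether,
$$\xi:=P^*(\mathcal G^c)=O\bigl(L^{3/2}e^{-(1+\eta/2)L}\bigr),\qquad\mathbb E^*[a^2K^2;\,\mathcal G^c]\le4sL\xi+O(sLe^{-2L})=O(se^{-L}).\tag{7}$$
From now on, $U$ has the distribution $P^*(\cdot\,|\,\mathcal G)$, and $K=k(U)$ and $\boldsymbol B=\boldsymbol b(U)$.

### D. Placing the Labels on the Constellation

Choose $d$ by $(2^m-1)d=a(k_0+1)$. For large $L$,
$$2dV\le2^{-\delta m+o(m)}\le e^{-L}<a.$$
The intervals $[ak,ak+2dV)$ with $|k|\le k_0$ are disjoint, and each contains $V$ ASK points. At most $V$ words of $\mathcal G$ have charge $k$, because their labels are distinct and lie within distance $D$ of $\boldsymbol b(u^{(k)})$.

Assign these labels to distinct points of the $k$th interval. Extend the assignment to a bijection, giving the remaining labels probability zero. Then $|X-aK|\le e^{-L}$. By (4) and (7), the power and the output density $p$ satisfy
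$$\mathbb EX^2=s\bigl(1+O(e^{-L})\bigr),\qquad\|p-p^*\|_1=O(e^{-L}).\tag{8}$$

### E. Rate and Redundancy

Let $z=\beta Y/a$. The image of $F_z$ is a product distribution and gives $\boldsymbol b(u)$ probability at least $F_z(u)$. Since cross-entropy is at least entropy,
$$\sum_{i=1}^m\mathbb H(B_i|Y)\le\mathbb E[-\log F_z(U)].\tag{9}$$
By injectivity, $\mathbb H(\boldsymbol B)=\mathbb E[-\log P^*(U)]+\log(1-\xi)$. Using (5), we obtain
$$\mathsf R\ge\mathbb E\log\frac{\varphi(Y-aK)}{\gamma(Y)}-\mathbb E\log\frac{p^*(Y)}{\gamma(Y)}+\log(1-\xi).$$
The first term equals
$$\mathsf C(s)-\frac{\mathbb E(Y-aK)^2}2+\frac{\mathbb EY^2}{2(1+s)}=\mathsf C(s)+O(e^{-L}).$$
The other two terms are $O(e^{-L})$ by (6)–(8). This proves the rate bound.

For the redundancy, (3) gives
$$-\log F_z(U)=-\log\nu(\bar U)+\frac{(aK-\beta Y)^2}{2\beta}+O(\log L).$$
The middle term has mean $O(1)$, because $aK-\beta Y=(1-\beta)aK-\beta Z+O(e^{-L})$. The first term has mean at most $\mathbb H(\nu)/(1-\xi)$. By (2) and the unimodality of $h$,
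$$\mathbb H(\nu)\le\mathbb H(F_0)=\sum_jh\bigl(\alpha(j-\tfrac12)\bigr)\le\frac{\pi^2}{3\alpha}+2h(0)=\frac L{12}+O(1).$$
Together with (9), this proves Theorem 2. ∎

For symbol-metric decoding, the shape and the folding can be omitted. The same calculation then gives a gap of $O(e^{-L})$ with $O(L\sqrt S)$ signal points and $\mathbb H(X|Y)=O(\log L)$. This is the doubly exponential decay mentioned in Sec. I.

## IV. Conclusions

For SNRs between $m^3$ and $4^{(1-\delta)m}$, we determined the exponent of the least gap to capacity of the SS-BMD rate, in terms of both label length and redundancy. Equidistant ASK attains it, so geometric shaping in a fixed dimension cannot improve it. The labeling is essential, since the binary reflected Gray code leaves a constant gap.

The results are asymptotic and do not rank labelings of small constellations. At fixed SNR, we found the order of the required redundancy. Its leading constant and the order of the required label length are not determined here.

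## Appendix A: Proof of Theorem 3

The notation is independent of Sec. III. We write $\mathrm j=\sqrt{-1}$, and the dot product on $\mathbb C^n$ is bilinear.

Let $p$ be the output density and $\gamma$ the $\mathcal N(0,(1+S)I)$ density. Let $P_y$ be the distribution of $\boldsymbol B$ given $Y=y$, with expectation $\mathbb E_y$. Let $Q_y$ be the product of its marginals. The loss of bit-metric decoding is the conditional total correlation (see, e.g., [19]):
$$\mathbb I(\boldsymbol B;Y)-\mathsf R=\int p(y)\,\mathbb D(P_y\|Q_y)\,dy.$$
Also,
$$n\mathsf C(S)-\mathbb I(\boldsymbol B;Y)=\mathbb D(p\|\gamma)+\frac{nS-\mathbb E\|X\|^2}{2(1+S)}.$$
Hence
$$\mathcal D:=\mathbb D(p\|\gamma)+\int p(y)\,\mathbb D(P_y\|Q_y)\,dy\le ne^{-L}.$$
The power constraint is not used again.

We use the following *selection rule* twice. If nonnegative random variables $A_1,A_2$ have means at most $\mu_1,\mu_2>0$, then some outcome has $A_1\le(L+1)\mu_1$ and $A_2\le(1+1/L)\mu_2$. This follows by taking the mean of $A_1/(L\mu_1)+A_2/\mu_2$.

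*Reducing the SNR:* Suppose $S>L^4$. Choose $\sigma^2$ with $S\sigma^2/(1+S+\sigma^2)=L^4$, and put $\kappa=(1+S)/(1+S+\sigma^2)$. Let $\tilde Y=Y+\sigma Z'$, where $Z'$ is independent standard Gaussian noise.

Given $\tilde Y=\tilde y$ and $\boldsymbol B=\boldsymbol b$, the output $Y$ is Gaussian with mean $(\sigma^2x(\boldsymbol b)+\tilde y)/(\sigma^2+1)$ and covariance $\sigma^2I/(\sigma^2+1)$. Given $\tilde Y=\tilde y$, the variable
$$Y'=\sqrt{1+\sigma^{-2}}\,(Y-\kappa\tilde y)$$
is therefore the output of a unit-noise AWGN channel whose constellation is a scaled and shifted copy of the original one. If $Y$ had density $\gamma$, the conditional distribution of $Y'$ would be $\mathcal N(0,(1+L^4)I)$.

The posteriors of $\boldsymbol B$ are unchanged, because $\boldsymbol B-Y-\tilde Y$ is a Markov chain. The new redundancy thus has mean $r$ over $\tilde y$. By the chain rule for divergence, the new value of $\mathcal D$, computed for SNR $L^4$, has mean at most $ne^{-L}$. By the selection rule, we may assume
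$$S=L^4,\qquad\mathcal D\le e^{-L+o(L)},$$
at the cost of a factor $1+o(1)$ in $r$. We also discard all constant bit levels.

Fix $\eta\in(0,1)$ and put
$$T=(1-\eta)\sqrt L/2,\qquad\Lambda=(1-\eta)L,\qquad\rho=L^{9/4}.$$
All estimates below hold for large $L$ and depend only on $n$ and $\eta$. In particular, they are uniform in $M$.

*The output density:* As in the classical proof of Cramér's decomposition theorem, we exploit that the Gaussian transform has no complex zeros.

**Lemma 1.** *For $\|y\|\le3\rho$, we have $p(y)=(1+o(1))\gamma(y)=e^{o(L)}$. For $\|y\|\le2\rho$ and $w\in\mathbb C^n$ with $\|\operatorname{Re}w\|\le6$ and $\|\operatorname{Im}w\|\le T$,*
$$\mathbb E_y\,e^{w\cdot(X-y)}=(1+o(1))\,e^{w\cdot w/2}.$$

*Proof:* By Pinsker's inequality, the Fourier transforms of $p$ and $\gamma$ differ by at most $e^{-L/2+o(L)}$. At frequency $\zeta$, each has modulus at most $e^{-\|\zeta\|^2/2}$. Use the first bound for $\|\zeta\|\le\sqrt L$ and the second otherwise. Fourier inversion gives, for all real $y$ and $\|t\|\le T$,
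$$|p(y+\mathrm jt)-\gamma(y+\mathrm jt)|\le e^{-L/2+T\sqrt L+o(L)}+2\int_{\|\zeta\|>\sqrt L}e^{-\eta\|\zeta\|^2/2}\,d\zeta\le e^{-\eta L/2+o(L)}.\tag{10}$$
For $\|y\|\le3\rho$, we have $|\gamma(y+\mathrm jt)|\ge\gamma(y)\ge e^{-O(\sqrt L)}$. So $p/\gamma=1+o(1)$ at these complex points. Finally,
$$\mathbb E_y\,e^{w\cdot(X-y)}=e^{w\cdot w/2}\,\frac{p(y+w)}{p(y)},$$
and $\gamma(y+w)/\gamma(y)=1+O(\rho T/S)=1+o(1)$. ∎

*Choosing a grid:* Apply the selection rule to a uniformly random translate of $\mathbb Z^n$. With Lemma 1, this gives a translate $\Gamma$ such that
$$\mathbb D(P_y\|Q_y)\le e^{-L+o(L)}\quad\text{for }y\in\Gamma,\ \|y\|\le3\rho,\tag{11}$$
$$\sum_{y\in\Gamma}p(y)\sum_ih(\ell_i(y))\le(1+o(1))\,nr.\tag{12}$$
Here $\ell_i(y)=\log[P_y(B_i=1)/P_y(B_i=0)]$ is the soft value of level $i$. Its *slope* $a_i(y)\in\mathbb R^n$ has the components
$$a_{ik}(y)=\ell_i(y+e_k)-\ell_i(y).$$
Level $i$ is *active* at $y$ if $|\ell_i(y)|\le\Lambda$.

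*Good labels:* Let $y\in\Gamma$ with $\|y\|\le2\rho$, and let $0<\tau\le1$. A label $\boldsymbol b$ is *$\tau$-good at $y$* if $\|x(\boldsymbol b)-y\|\le2\sqrt L$ and
$$\Bigl|\log\frac{P_{y'}(\boldsymbol b)}{Q_{y'}(\boldsymbol b)}\Bigr|\le\tau\quad\text{for all }y'\in\Gamma\text{ with }\|y'-y\|\le2.$$
An *$i$-edge* is a pair of labels $\boldsymbol b^0,\boldsymbol b^1$ that differ only in level $i$, where they equal 0 and 1. It is $\tau$-good if both labels are.

**Lemma 2.** *The following hold, with probabilities taken under either $P_y$ or $Q_y$.*

1. *The labels that are not $\tau$-good have probability at most $\tau^{-2}e^{-L+o(L)}$.*
2. *The labels outside the $\tau$-good $i$-edges have probability at most $\tau^{-2}e^{|\ell_i(y)|-L+o(L)}$.*
3. *Every $\tau$-good $i$-edge satisfies, for $y'=y$ and $y'=y\pm e_k$,*
$$\Bigl|\log\frac{P_y(\boldsymbol b^1)}{P_y(\boldsymbol b^0)}-\ell_i(y)\Bigr|\le2\tau,\qquad\|x(\boldsymbol b^1)-x(\boldsymbol b^0)-a_i(y')\|\le4\sqrt n\,\tau.$$

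*Proof:* We use $\sum(\sqrt P-\sqrt Q)^2\le\mathbb D(P\|Q)$. It implies, for every set $E$,
$$Q(E)\le2P(E)+2\mathbb D(P\|Q),\qquad P(E)\le2Q(E)+2\mathbb D(P\|Q).$$
By (11), it thus suffices to prove each probability bound for one of the two distributions.

The labels with $\|x(\boldsymbol b)-y\|>2\sqrt L$ have $P_y$-probability at most $e^{-2L}/p(y)$. All other labels satisfy $P_y(\boldsymbol b)\le e^{o(L)}P_{y'}(\boldsymbol b)$ for $\|y'-y\|\le2$, by Bayes' rule and Lemma 1. Where $|\log(P_{y'}/Q_{y'})|>\tau$, we have $(\sqrt{P_{y'}}-\sqrt{Q_{y'}})^2\ge\tau^2P_{y'}/9$. Using (11) and summing over the boundedly many $y'$ proves 1).

Flipping level $i$ changes a $Q_y$-probability by a factor of at most $e^{|\ell_i(y)|}$. This proves 2).

The function $y'\mapsto\log[P_{y'}(\boldsymbol b^1)/P_{y'}(\boldsymbol b^0)]$ is affine with gradient $x(\boldsymbol b^1)-x(\boldsymbol b^0)$. The same log-ratio for $Q_{y'}$ equals $\ell_i(y')$. The two differ by at most $2\tau$ at the grid points within distance 2 of $y$. This proves 3). ∎

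*Slopes of active levels:* We show that these slopes are almost constant and small.

**Lemma 3.** *If level $i$ is active at $y\in\Gamma$ and $\|y\|\le2\rho$, then*
$$\|a_i(y)\|\le5\sqrt L,\qquad\|a_i(y\pm e_k)-a_i(y)\|\le e^{-\eta L/5}.$$

*Proof:* For $\tau=e^{-\eta L/4}$, the bound in part 2) of Lemma 2 is below 1. So a $\tau$-good $i$-edge exists. Its two signal points are at most $4\sqrt L$ apart, and part 3) gives both claims. ∎

**Lemma 4.** *If level $i$ is active at $y\in\Gamma$ and $\|y\|\le\rho+1$, then $\|a_i(y)\|\le\pi/T+1/L$.*

*Proof:* Suppose not. Choose $k$ with $\mu:=|a_{ik}(y)|\ge\pi/(T\sqrt n)$. Starting at $y$, take unit steps along $\pm e_k$ in the direction that decreases $|\ell_i|$, as long as $|\ell_i|>2\mu$.

By induction with Lemma 3, during the first $L^2$ steps the level stays active, the slope changes by $o(1/L)$ in total, and each step lowers $|\ell_i|$ by an amount between $\mu/2$ and $2\mu$. The walk therefore stops after $O(L^{3/2})$ steps, at a point $y'$ with $\|y'\|\le2\rho$. There, $a=a_i(y')$ and $\ell=\ell_i(y')$ satisfy
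$$\pi/T\le\|a\|\le5\sqrt L,\qquad|\ell|\le3\|a\|.$$

Put $w=(\mathrm j\pi-\ell)\,a/\|a\|^2$. Then $\ell+w\cdot a=\mathrm j\pi$, $\|\operatorname{Re}w\|\le3$ and $\|\operatorname{Im}w\|\le T$. Lemma 1 gives
$$\bigl|\mathbb E_{y'}e^{w\cdot(X-y')}\bigr|\ge(1-o(1))\,e^{-T^2/2}\ge\tfrac12e^{-L/8}.\tag{13}$$

We now evaluate this expectation edge by edge, with $\tau=e^{-L/4}$. By part 3) of Lemma 2, an $i$-edge that is $\tau$-good at $y'$ contributes
$$P_{y'}(\boldsymbol b^0)\,e^{w\cdot(x(\boldsymbol b^0)-y')}\bigl(1+e^{\mathrm j\pi+O(\tau\sqrt L)}\bigr).$$
The middle factor has modulus at most $e^{6\sqrt L}$. The good edges thus contribute at most $e^{-L/4+o(L)}$ in total.

The remaining labels have probability at most $e^{-L/2+o(L)}$, because $|\ell|=O(\sqrt L)$. By Lemma 1, $\mathbb E_{y'}e^{2\operatorname{Re}w\cdot(X-y')}=O(1)$. By the Cauchy–Schwarz inequality, these labels also contribute at most $e^{-L/4+o(L)}$. This contradicts (13). ∎

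*Posterior variance:* The bit levels must together account for the uncertainty about $X$.

**Lemma 5.** *For $y\in\Gamma$ with $\|y\|\le\rho$,*
$$\sum_{i\text{ active}}v(\ell_i(y))\,\|a_i(y)\|^2\ge n-o(1)-\frac{6n}{\sqrt L}\sum_{i\text{ inactive}}v(\ell_i(y)).$$

*Proof:* Fix $k$ and let $\tau=e^{-L/4}$. Up to additive constants, $\log(P_{y+e_k}/P_y)$ equals $x_k(\boldsymbol b)$ and $\log(Q_{y+e_k}/Q_y)$ equals $\sum_ia_{ik}b_i$. On $\tau$-good labels, $x_k(\boldsymbol b)-\sum_ia_{ik}b_i$ is therefore within $2\tau$ of a constant.

By Lemma 2, (11) and Pinsker's inequality, we have for $0\le t\le T$
$$\Bigl|\,\bigl|\mathbb E_{Q_y}e^{\mathrm jt\sum_ia_{ik}B_i}\bigr|-\bigl|\mathbb E_ye^{\mathrm jtX_k}\bigr|\,\Bigr|\le e^{-L/4+o(L)}.$$
The second modulus is $(1+o(1))e^{-t^2/2}\ge\frac12e^{-L/8}$, and the first factors over the levels. Taking logarithms gives
$$\sum_iG(\ell_i,ta_{ik})=\frac{t^2}2+o(1),\qquad G(\ell,\vartheta):=-\tfrac12\log\bigl(1-4v(\ell)\sin^2(\vartheta/2)\bigr).\tag{14}$$

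Take $t=L^{1/4}$. For active levels, Lemma 4 gives $ta_{ik}=o(1)$, so $G(\ell_i,ta_{ik})\le(1+o(1))v(\ell_i)t^2a_{ik}^2/2$. For inactive levels, $G(\ell_i,ta_{ik})\le3v(\ell_i)$. Divide by $t^2/2$ and sum over $k$. ∎

*Counting levels and entropy:* We prove both bounds at once. Let $f$ be either $h$ or the constant 1. Put $\Lambda'=\Lambda-1$ and
$$c=\frac{\int_{-\Lambda'}^{\Lambda'}v}{\int_{-\Lambda'}^{\Lambda'}f},\qquad\Phi=c\sum_{y\in\Gamma,\ \|y\|\le\rho+1}\gamma(y)\sum_if(\ell_i(y)).$$
By (2), $c\sim3/\pi^2$ for $f=h$, and $c\sim1/(2\Lambda)$ for $f=1$. In both cases,
$$1/c=O(L),\qquad v(\ell)=O(1/L)\,cf(\ell)\quad\text{for }|\ell|\ge\Lambda'.\tag{15}$$

Let $\gamma_\rho$ be the value of $\gamma$ at radius $\rho$, and let $\omega=\max\{\gamma-\gamma_\rho,0\}$. Since $\rho^2/S=\sqrt L$, we have $\sum_\Gamma\omega=1+o(1)$. For $\|y\|\le\rho+1$,
$$|\omega(y-e_k)-\omega(y)|=O(\rho/S)\,\gamma(y)=O(L^{-7/4})\,\gamma(y).\tag{16}$$
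Lemma 5 and (15) give
$$\mathcal V:=\sum_{y\in\Gamma}\omega(y)\sum_{i\text{ active}}v(\ell_i(y))\,\|a_i(y)\|^2\ge n-o(1)-O(L^{-3/2})\,\Phi.\tag{17}$$

Define $\psi(\ell)=\int_{-\Lambda'}^\ell(v-cf)$ for $|\ell|\le\Lambda'$, and $\psi(\ell)=0$ otherwise. By the choice of $c$, this function is Lipschitz. By (15), $\psi'\ge v-cf$ almost everywhere.

Moreover, $|\psi|=O(f)$. This is clear for $f=1$. For $f=h$, it follows from $|\psi(\ell)|\le\int_{|\ell|}^\infty(v+ch)$ and $h(\ell)=\Theta((1+|\ell|)e^{-|\ell|})$.

We estimate the following sum in two ways:
$$J=\sum_{y\in\Gamma}\omega(y)\sum_{i,k}a_{ik}(y)\bigl[\psi(\ell_i(y+e_k))-\psi(\ell_i(y))\bigr].$$

*First estimate:* A level that is inactive at $y$ contributes zero. Indeed, $\psi(\ell_i(y))=0$. If $|\ell_i(y+e_k)|$ were below $\Lambda'$, then Lemmas 3 and 4 at $y+e_k$ would give $|a_{ik}(y)|<1$, and the level would be active at $y$.

For an active level, write $a=a_{ik}(y)$ and $\ell=\ell_i(y)$. Since $\log v$ and $\log f$ are 1-Lipschitz,
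$$a[\psi(\ell+a)-\psi(\ell)]\ge a^2\bigl(e^{-|a|}v(\ell)-e^{|a|}cf(\ell)\bigr).$$
Summing and applying Lemma 4 yields
$$J\ge(1-o(1))\,\mathcal V-(1+o(1))\,\frac{\pi^2}{T^2}\,\Phi.\tag{18}$$

*Second estimate:* Summation by parts gives
$$J=\sum_{y\in\Gamma}\sum_{i,k}\psi(\ell_i(y))\bigl[\omega(y-e_k)a_{ik}(y-e_k)-\omega(y)a_{ik}(y)\bigr].$$
Only active levels at points with $\|y\|\le\rho+1$ contribute. By (16) and Lemmas 3 and 4, the bracket is then $O(L^{-9/4})\gamma(y)$. Using $|\psi|=O(f)$ and (15), we obtain
$$|J|=O(L^{-9/4})\,\Phi/c=O(L^{-5/4})\,\Phi.\tag{19}$$

Since $\pi^2/T^2=\Theta(1/L)$, inequalities (17)–(19) imply
$$\Phi\ge(1-o(1))\,nT^2/\pi^2.$$

For $f=1$, we have $\Phi\le(1+o(1))M/(2\Lambda)$. Hence
$$\frac Mn\ge(1-o(1))\frac{2\Lambda T^2}{\pi^2}=(1-o(1))(1-\eta)^3\frac{L^2}{2\pi^2}.$$
For $f=h$, Lemma 1 and (12) give $\Phi\le(1+o(1))\,3nr/\pi^2$. Hence
$$r\ge(1-o(1))\frac{T^2}3=(1-o(1))(1-\eta)^2\frac L{12}.$$
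Letting $\eta\to0$ proves Theorem 3. ∎

## Appendix B: Proof of Theorem 4

We use Appendix A with $\eta=1/2$.

*Gray labeling:* If (a) fails, there is a sequence of Gray labeled schemes with $S\to\infty$ and $\Delta\to0$. Choose $L\to\infty$ so slowly that $\Delta\le e^{-L}$ and $S\ge L^4$. The SNR reduction leaves a Gray labeled equidistant constellation.

Let $y$ be the point of $\Gamma$ in $[0,1)$. By Lemma 1, the distribution of $X-y$ under $P_y$ converges to $\mathcal N(0,1)$. So the spacing of the constellation tends to zero, and its range eventually covers every bounded interval.

As a function of the signal point, Gray level $i$ changes its value exactly at the points of an arithmetic progression whose step is $2^{m-i+1}$ times the spacing. Eventually, some level $i$ has a step in $[1,2)$. Both values of this level have $P_y$-probability bounded away from zero, so $\ell_i(y)=O(1)$.

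By Lemma 2 with $\tau=1/L$ and by Lemma 4, flipping this level moves $X$ by $o(1)$ with $P_y$-probability $1-o(1)$. Then $X$ lies within $o(1)$ of the progression with probability $1-o(1)$. This contradicts the Gaussian limit.

*Fixed SNR:* The upper bound in (b) follows from Theorem 2 with $m$ large.

For the lower bound, put $L=\log(1/\epsilon)$ and $\beta=S/(1+S)$, and omit the SNR reduction. The estimate (10) holds for every $S$. For bounded $y$ and $0\le t\le T$, it gives
$$p(y)=(1+o(1))\gamma(y),\qquad\bigl|\mathbb E_ye^{\mathrm jtX_1}\bigr|=(1+o(1))\,e^{-\beta t^2/2}.$$

Choose $\Gamma$ as before, and let $y$ be its point in $[0,1)^n$. Then (12) holds, and (11) holds within distance 2 of $y$. The proofs of Lemma 2 and of (14) therefore apply at $y$ and give
$$\sum_iG(\ell_i,ta_{i1})=\frac{\beta t^2}2+o(1),\qquad0\le t\le T.$$

By convexity in $v$, we have $G(\ell,\vartheta)\le-4v(\ell)\log|\cos(\vartheta/2)|$. The averages of $-\log|\cos|$ over intervals with one endpoint at zero are uniformly bounded. Averaging over $t\in[0,T]$ thus gives $\sum_iv(\ell_i(y))=\Omega(L)$. Since $v\le h$ and $p(y)$ is bounded away from zero, (12) implies $r=\Omega(L)$. ∎
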